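\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\piref}{\pi^{\mathsf{ref}}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\|#2)}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Short Proofs of Near-Optimal Regret for\\ KL-Regularized Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

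\begin{document}
\maketitle

\begin{abstract}
For KL-regularized bandits with $K$ arms, horizon $T$ and inverse temperature $\eta$, \citet{ji2026} showed that KL-UCB has regret $\tilde O(\min\{\eta K\log^2T,\sqrt{KT\log T}\})$ with high probability, and that this is optimal up to logarithmic factors. Their upper bound uses peeling, and their logarithmic lower bound applies Assouad's lemma to a prior that is decomposed anew in every round. We prove the upper bound and the lower bounds from first principles, each in about a page or less. One inequality for Gibbs policies and one application of Markov's inequality turn the usual confidence bounds into both upper bounds. One integration by parts, applied to the \emph{square root} of the optimal policy, gives the $\Omega(\eta K\log(T/(\eta^2K)))$ lower bound. As a by-product, a change of bonus achieves expected regret at most $\frac12\eta K(2+\log T)$, which removes the remaining $\log T$ gap for long horizons.
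\end{abstract}

\section{Introduction}

The objective $J(\pi)=\EE_\pi r-\eta^{-1}\kl{\pi}{\piref}$ trades the mean reward $r$ against the divergence from a reference policy $\piref$. It underlies maximum-entropy reinforcement learning (RL) \citep{haarnoja2018} and the fine-tuning of language models \citep{ouyang2022}, and its curvature permits fast rates \citep{tiapkin2023,zhao2025}.

For multi-armed bandits (MABs), \citet{ji2026} determined the regret under this objective up to logarithmic factors: it is of order $\eta K$ when $\eta\le\sqrt{T/K}$ and of order $\sqrt{KT}$ otherwise. Both halves of their argument work scale by scale. The upper bound applies Freedman's inequality at $\log_2T$ variance levels. The lower bound tests, in round $t$, among the vertices of a hypercube of side about $\sqrt{K/t}$, and then tiles a continuous prior with these hypercubes so that the rounds can be added. This suggests a question.
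\begin{center}
\emph{Can the same bounds be proved without any decomposition into scales?}
\end{center}
We show that they can. Our contributions are the following.
\begin{itemize}
\item We prove the high-probability regret theorem of \citet{ji2026} for the same algorithm, with the same rates and the same failure probability (Theorem~\ref{thm:upper}). A single argument covers every $\eta$, and no lemma on KL-regularized objectives is imported.
\item We prove their lower bounds for every $K\ge2$, with explicit constants (Theorems~\ref{thm:slow} and~\ref{thm:fast}). The largest saving is in the logarithmic bound. We treat the learner as an estimator of the square root of the optimal policy, after which no pair of instances has to be compared.
\item The inequality behind the upper bound also gives expected regret $O(\eta K\log T)$ for a different bonus (Proposition~\ref{prop:expected}). The other proofs do not depend on this result.
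\end{itemize}
Table~\ref{tab:compare} lists what the old and new proofs use.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs. Both upper-bound proofs also use the standard confidence bounds and a sum over visit counts.}
\label{tab:compare}
\begin{tabular}{p{0.18\textwidth}p{0.42\textwidth}p{0.30\textwidth}}
\toprule
Result & \citet{ji2026} & This paper\\
\midrule
Upper bound, both regimes & A lemma of \citet{zhao2025}; variance estimates; peeling; Freedman's inequality; a quadratic inequality; a second decomposition and Azuma's inequality for large $\eta$ & $\log u\le u-1$; Markov's inequality for one exponential moment\\
\midrule
Lower bound, low regularization & Exact separation of two instances; Le Cam's method; divergence decomposition & A likelihood ratio; $e^y\ge1+y$\\
\midrule
Lower bound, high regularization & Separation of all pairs in a hypercube; Assouad's lemma; Bretagnolle--Huber; divergence decomposition; a tiling of the prior for each round & $\log u\le u-1$; one integration by parts; Cauchy--Schwarz\\
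\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $[x]_{[0,1]}=(x\vee0)\wedge1$. Functions on $[K]$ are identified with vectors, $\|\cdot\|$ is the Euclidean norm, and square roots of vectors are taken entrywise. For a distribution $\pi$ on $[K]$, $\EE_\pi f=\sum_a\pi(a)f(a)$. The symbol $\tilde O$ suppresses logarithms of $K$ and $1/\delta$, but not of $T$.

\section{Related Work}

\paragraph{Optimism with KL-Regularization.} KL-UCB is due to \citet{zhao2025}, and \citet{ji2026} equip it with a count-based bonus in the style of \citet{auer2002finite}. \citet{zhao2025} bound the loss of an optimistic Gibbs policy by its squared reward error, using the mean value theorem and a monotonicity argument. \citet{hong2026} use an integral Taylor formula for this step. \citet{pedramfar2026} obtain linear and quadratic bounds, with the constants that appear in our Lemma~\ref{lem:gibbs}, and use them to control expected regret.

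The tools in our upper bound are all known; what we add is the observation that they suffice for the full high-probability theorem. Lemma~\ref{lem:gibbs} combines a standard identity, used for example by \citet[Appendix~A]{liu2026}, with two scalar inequalities from the analysis of exponential weights \citep[Chapter~3]{bubeck2012}. The step that replaces peeling is the multiplicative Chernoff bound for martingales; see \citet[Lemma~A.4]{foster2023}, and \citet{efroni2020} for a similar treatment of visit counts. A Gibbs policy with a bonus inversely proportional to the count, as in Proposition~\ref{prop:expected}, appears in K-learning \citep{odonoghue2018}, where the goal is unregularized Bayesian regret.

\paragraph{Lower Bounds for Adaptive Sampling.} Our integration by parts is the classical proof of the van Trees inequality \citep{vantrees1968,gill1995}. That inequality has given logarithmic regret lower bounds for bandits with covariates \citep{goldenshluger2009} and for pricing \citep{keskin2014}. \citet{liu2026} combines it with a second-order expansion to find asymptotic local minimax constants for KL-regularized Markov decision processes. We apply it to the square root of the Gibbs policy, which avoids any expansion and gives a bound at every finite $T$. To our knowledge this route is new, and the only earlier proof of the $\eta K\log(T/(\eta^2K))$ bound is that of \citet{ji2026}.

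\citet{wang2026} prove the bound $\Omega(\min\{\eta K,\sqrt{KT}/\log K\})$, which has no $\log T$ factor. For large $\eta$ they compare with unregularized regret over an initial segment of the rounds. Our proof of Theorem~\ref{thm:slow} is a self-contained variant of that comparison, with the averaging over the best arm of \citet{auer2002nonstochastic}. We include it for completeness and claim no new idea there.

\section{Problem Setup}

The model is that of \citet{ji2026}. The learner knows the arm set $[K]$, the horizon $T$, the parameter $\eta>0$ and the policy $\piref$. It does not know the mean rewards $r\in[0,1]^K$. In round $t$ it chooses a policy $\pi_t$, draws $a_t\sim\pi_t$ and sees $y_t=r(a_t)+\varepsilon_t$. Let $\cF_t$ be generated by the learner's random seed and $a_1,y_1,\dots,a_t,y_t$, so that $\pi_t$ is the law of $a_t$ given $\cF_{t-1}$. The noise is $1$-sub-Gaussian: $\EE[e^{\lambda\varepsilon_t}\mid\cF_{t-1},a_t]\le e^{\lambda^2/2}$ for all $\lambda\in\RR$. We write $N_t(a)=\sum_{s\le t}\ind\{a_s=a\}$.

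For $f\in\RR^K$, the Gibbs policy of $f$ is $\pi_f(a)=\piref(a)e^{\eta f(a)}/C_f$, where $C_f$ normalizes. Substituting this formula gives $\kl{\pi}{\pi_r}=\log C_r-\eta J(\pi)$ for every policy $\pi$. Hence $\pi_r$ maximizes $J$, and
\begin{equation}\label{eq:gap}
\subopt_r(\pi):=J(\pi_r)-J(\pi)=\eta^{-1}\kl{\pi}{\pi_r}\ge0 .
\end{equation}
The regret is $\regret(T)=\sum_{t=1}^T\subopt_r(\pi_t)$.

\section{Algorithm and Regret Analysis}\label{sec:upper}

\subsection{Algorithm Description}

Fix $\delta\in(0,1/3)$ and put $L=\log(TK/\delta)$, so that $L>1$. Algorithm~\ref{alg} is the algorithm analyzed by \citet{ji2026}, unchanged.

\begin{algorithm}[ht]
\caption{KL-UCB \citep{zhao2025,ji2026}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE For each arm $a$, let $\bar r_t(a)$ be the average of its rewards so far, or $0$ if $N_t(a)=0$.
\STATE Let $\hat r_t(a)=\big[\bar r_t(a)+\sqrt{2L/(N_t(a)\vee1)}\,\big]_{[0,1]}$.
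\STATE Let $\pi_{t+1}$ be the Gibbs policy of $\hat r_t$. Draw $a_{t+1}\sim\pi_{t+1}$ and observe $y_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the usual confidence bounds in the following form.

\begin{lemma}\label{lem:conf}
With probability at least $1-2\delta$, for all $0\le t<T$ and $a\in[K]$,
\[
0\le\hat r_t(a)-r(a)\le1\wedge4\sqrt{L/(N_t(a)+1)} .
\]
\end{lemma}

\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:upper}
For every $\eta>0$ and every $\piref$, with probability at least $1-3\delta$, Algorithm~\ref{alg} satisfies
\[
\regret(T)\le16\min\big\{\sqrt{KTL},\ \eta KL(1+\log T)\big\}+2(\eta\wedge1)\log(1/\delta).
\]
\end{theorem}

The right side is both $\tilde O(\sqrt{KT\log T})$ and $\tilde O(\eta K\log^2T)$, so this contains both cases of the theorem in \citet[Section~4]{ji2026}. They also ask whether an analysis in expectation could remove one factor of $\log T$. With another bonus, it can.

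\begin{proposition}\label{prop:expected}
In Algorithm~\ref{alg}, use $\hat r_t(a)=\bar r_t(a)+\eta/(2N_t(a))$ without clipping if $N_t(a)\ge1$, and $\hat r_t(a)=1$ otherwise. Then $\EE\,\regret(T)\le\frac12\eta K(2+\log T)$.
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

Let $\ell(x)=x+(e^{-\eta x}-1)/\eta$. The inequality $\log u\le u-1$ shows that $\subopt_r(\pi_f)\le\EE_{\pi_f}\ell(f-r)$ for every $f$. For $x\ge0$, the value $\ell(x)$ is at most $x$ and at most $\eta x^2/2$, and these two bounds give the two regimes. By Lemma~\ref{lem:conf}, the loss in round $t$ is therefore at most the conditional mean of a charge $h(N_t(a_t))$, where $h(n)$ is at most of order $\sqrt{L/n}\wedge(\eta L/n)$. The realized charges have a deterministic bound.

It remains to pass from realized charges to their conditional means. \citet{ji2026} bound the difference of the two sums, which requires control of a random variance and leads to peeling. We bound the sum of conditional means by \emph{twice} the realized sum, plus a term of order $\log(1/\delta)$. This needs one exponential moment at a fixed parameter and no variance. Appendix~\ref{app:upper} gives the full proof.

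\section{Lower Bounds}\label{sec:lower}

In this section $K\ge2$, $\piref$ is uniform, and the noise is i.i.d.\ standard Gaussian. We keep track of the range of the mean rewards, and for $\Delta>0$ define
\[
R(\Delta)=\inf_{\mathsf{Alg}}\ \sup_{r\in[0,\Delta]^K}\EE_r\,\regret(T).
\]

\begin{theorem}[Low regularization]\label{thm:slow}
If $\eta\Delta\ge4\log K$, then
\[
R(\Delta)\ge\frac{\Delta}{9}\min\Big\{T,\ \frac{K}{64\Delta^2}\Big\}.
\]
\end{theorem}

For $\eta\ge\sqrt{T/K}\log K$, the choice $\Delta=4\sqrt{K/T}$ gives the bound $\sqrt{KT}/2304$. For $\eta\ge\sqrt{T/K}$, the choice $\Delta=4\sqrt{K/T}\log K$ gives $\sqrt{KT}/(2304\log K)$. These are the low-regularization theorem and corollary of \citet[Section~5]{ji2026}, with the reward ranges of their instances and without their condition $K\ge9$.

\begin{theorem}[High regularization]\label{thm:fast}
If $\eta\Delta\le1$, then
\[
R(\Delta)\ge\frac{\eta K}{44}\log\Big(1+\frac{T\Delta^2}{40K}\Big).
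\]
\end{theorem}

Since $\log(1+x/40)\ge\frac1{40}\log(1+x)$ for $x\ge0$, the choice $\Delta=1/\eta$ gives $\Omega(\eta K\log(T/(\eta^2K)))$ for all $0<\eta\le\sqrt{T/K}$. This is the high-regularization theorem of \citet[Section~5]{ji2026}.

\begin{remark}[Small $\eta$]
The instances of \citet{ji2026} have means within $2\eta^{-1}\log2$ of $1/2$, so they stay in $[0,1]$ only when $\eta\ge4\log2$. Ours, with $\Delta=1/\eta$, stay in $[0,1]$ whenever $\eta\ge1$. Some such restriction is unavoidable. For $r\in[0,1]^K$, always playing $\piref$ has regret at most $\eta T/2$ (Lemma~\ref{lem:gibbs} with $f\equiv1$), whereas $K\log(T/(\eta^2K))\to\infty$ as $\eta\to0$. The need for care at small $\eta$ was noted by \citet{wang2026}. For means in $[0,1]$ and $\eta<1$, Theorem~\ref{thm:fast} with $\Delta=1$ gives $\Omega(\eta K\log(1+T/K))$.
\end{remark}

\begin{remark}[The minimax rate]\label{rmk:rate}
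Suppose $T\ge(\eta\vee1)^4K^2$ and take $\Delta=1/(\eta\vee1)$. Then $T\Delta^2/K\ge\sqrt T$, so Theorem~\ref{thm:fast} and Proposition~\ref{prop:expected} give $R(1)=\Theta(\eta K\log T)$ with absolute constants.
\end{remark}

\section{Proof Overview of Hardness Results}

Both proofs use the fact that the noise collected on an arm has variance equal to the expected number of its pulls. After $t$ rounds these variances add up to $t$, whatever the algorithm does. Appendix~\ref{app:lower} gives the full proofs.

\subsection{Proof Overview of Theorem~\ref{thm:slow}}

One arm, chosen uniformly, has mean $\Delta$, and the others have mean $0$. Playing only that arm costs $\eta^{-1}\log K\le\Delta/4$ in regularization. During the first $K/(64\Delta^2)$ rounds, a comparison with the all-zero instance shows that the learner puts, on average, more than a third of its mass on other arms. Each of these rounds therefore costs a constant fraction of $\Delta$.

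\subsection{Proof Overview of Theorem~\ref{thm:fast}}

\paragraph{Choice of the Target.} The KL divergence dominates the squared Hellinger distance $\|\sqrt\pi-\sqrt{\pi_r}\|^2$. A learner with small regret is thus a good estimator of the vector $\sqrt{\pi_r}$ in squared error. On a cube of side $1/\eta$, the $a$-th entry of this vector has derivative of order $\eta/\sqrt K$ in $r(a)$. These $K$ derivatives add up to order $\eta\sqrt K$.

\paragraph{One Prior for All Rounds.} Draw $r$ from a smooth density on that cube. The prior carries Fisher information of order $\eta^2K$, and $t$ observations add $t$. Integration by parts bounds the squared error from below by the square of the sum of derivatives, divided by the information. This ratio is of order $\eta^2K/(t+\eta^2K)$. Derivatives have taken the place of finite differences, so no perturbation size depending on $t$ is ever chosen, and the rounds can be added directly.

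\section{Conclusion and Future Work}

The near-optimal regret bounds for KL-regularized MABs need neither peeling nor a round-dependent family of tests. The shorter argument also identifies the minimax expected regret as $\Theta(\eta K\log T)$ in the range of Remark~\ref{rmk:rate}. We have not determined the exact logarithmic factors near the transition $\eta\approx\sqrt{T/K}$, nor whether the rate of Proposition~\ref{prop:expected} can hold with a logarithmic dependence on the failure probability.

\appendix

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
Fix $a\in[K]$ and $n\in[T]$. Put $I_t=\ind\{a_t=a,\ N_{t-1}(a)<n\}$ and $W_{a,n}=\sum_{t\le T}I_t\varepsilon_t$. Successive conditioning gives $\EE\exp\big(\sum_tI_t(\lambda\varepsilon_t-\lambda^2/2)\big)\le1$. Since $\sum_tI_t\le n$,
\begin{equation}\label{eq:mgf}
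\EE\,e^{\lambda W_{a,n}}\le e^{n\lambda^2/2}\qquad\text{for all }\lambda\in\RR .
\end{equation}
Markov's inequality with $\lambda=\pm\sqrt{2L/n}$ gives $\PP(|W_{a,n}|>\sqrt{2nL})\le2e^{-L}=2\delta/(KT)$. So with probability at least $1-2\delta$, we have $|W_{a,n}|\le\sqrt{2nL}$ for all $a$ and $n$. Assume this holds.

If $N_t(a)=n\ge1$, then $\bar r_t(a)-r(a)=W_{a,n}/n$. Before clipping, the estimate therefore exceeds $r(a)$ by an amount between $0$ and $2\sqrt{2L/n}\le4\sqrt{L/(n+1)}$. Since $r(a)\in[0,1]$, clipping preserves these bounds and makes the excess at most $1$. If $N_t(a)=0$, then $\hat r_t(a)=1$ and the claim holds because $L>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:gibbs}
Let $\ell(x)=x+(e^{-\eta x}-1)/\eta$. For every $f\in\RR^K$,
\[
\subopt_r(\pi_f)\le\EE_{\pi_f}\ell(f-r).
\]
Moreover, $\ell\ge0$ on $\RR$, and $\ell(x)\le x\wedge(\eta x^2/2)$ for $x\ge0$.
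\end{lemma}

\begin{proof}
Put $g=f-r$. Then $\pi_r=\pi_fe^{-\eta g}/\EE_{\pi_f}e^{-\eta g}$, so \eqref{eq:gap} and $\log u\le u-1$ give
\[
\subopt_r(\pi_f)=\EE_{\pi_f}g+\eta^{-1}\log\EE_{\pi_f}e^{-\eta g}\le\EE_{\pi_f}\ell(g).
\]
The bounds on $\ell$ follow from $e^{-u}\ge1-u$ on $\RR$ and $e^{-u}\le1\wedge(1-u+u^2/2)$ for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=\eta\wedge1$ and define
\[
h(n)=\min\big\{B,\ 4\sqrt{L/n},\ 8\eta L/n\big\},\qquad X_t=h(N_t(a_t)),\qquad m_t=\EE[X_t\mid\cF_{t-1}].
\]
Note that $N_t(a_t)=N_{t-1}(a_t)+1$. On the event of Lemma~\ref{lem:conf}, Lemma~\ref{lem:gibbs} gives, for every $t\in[T]$,
\begin{equation}\label{eq:round}
\subopt_r(\pi_t)\le\sum_a\pi_t(a)\,h(N_{t-1}(a)+1)=m_t .
\end{equation}
We always have $0\le X_t\le B$, and $e^{-u}\le1-u/2$ on $[0,1]$. Hence
\[
\EE[e^{-X_t/B}\mid\cF_{t-1}]\le1-m_t/(2B)\le e^{-m_t/(2B)},
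\]
and successive conditioning gives $\EE\exp\big(\sum_t(m_t-2X_t)/(2B)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
\sum_{t=1}^Tm_t\le2\sum_{t=1}^TX_t+2B\log(1/\delta).
\end{equation}
Finally, grouping the rounds by arm,
\begin{equation}\label{eq:count}
\sum_{t=1}^TX_t=\sum_a\sum_{n=1}^{N_T(a)}h(n)\le8\min\big\{\sqrt{KTL},\ \eta KL(1+\log T)\big\}.
\end{equation}
Here we used $\sum_{n\le N}n^{-1/2}\le2\sqrt N$, $\sum_a\sqrt{N_T(a)}\le\sqrt{KT}$ and $\sum_{n\le T}n^{-1}\le1+\log T$. With probability at least $1-3\delta$, all of \eqref{eq:round}--\eqref{eq:count} hold, and together they give the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expected}}

\begin{proof}
When $N_t(a)=n$, the error $\hat r_t(a)-r(a)$ equals $G_{a,n}$, where $G_{a,0}=1-r(a)$ and $G_{a,n}=W_{a,n}/n+\eta/(2n)$ for $n\ge1$. The pairs $(a_t,N_{t-1}(a_t))$, $t\in[T]$, are distinct, and $\ell\ge0$. So Lemma~\ref{lem:gibbs} gives
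\[
\EE\,\regret(T)\le\EE\sum_{t=1}^T\ell\big(G_{a_t,N_{t-1}(a_t)}\big)\le\sum_a\sum_{n=0}^{T-1}\EE\,\ell(G_{a,n}).
\]
We have $\ell(G_{a,0})\le\eta/2$. Inequality \eqref{eq:mgf} holds for any algorithm. For $n\ge1$ it implies $\EE W_{a,n}=0$ and, with $\lambda=-\eta/n$, that $\EE e^{-\eta G_{a,n}}\le1$. Thus $\EE\,\ell(G_{a,n})\le\EE G_{a,n}=\eta/(2n)$. Summing over $a$ and $n$ gives the claim.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

Fix an algorithm and an integer $0\le t<T$. Let $\PP_r$ be the law of the history up to round $t$, seed included, when the means are $r$. The policy $\pi_{t+1}$ is a function of this history. The algorithm's sampling rules do not depend on $r$, so $\PP_r$ has density
\begin{equation}\label{eq:lr}
\Lambda(r)=\exp\Big(\sum_{s\le t}\big(r(a_s)y_s-r(a_s)^2/2\big)\Big)
\end{equation}
with respect to $\PP_0$. Write $\partial_a$ for the derivative in $r(a)$, and let
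\[
Z_a(r)=\partial_a\log\Lambda(r)=\sum_{s\le t}\ind\{a_s=a\}\,(y_s-r(a)).
\]
Under $\PP_r$, the summands are the martingale differences $\ind\{a_s=a\}\varepsilon_s$. Hence
\begin{equation}\label{eq:score}
\EE_rZ_a(r)=0,\qquad\EE_rZ_a(r)^2=\EE_rN_t(a).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:slow}}

\begin{proof}
For $k\in[K]$ let $r_k(a)=\Delta\ind\{a=k\}$. Under $r_k$, the point mass at $k$ has value $\Delta-\eta^{-1}\log K\ge3\Delta/4$, while $J(\pi)\le\Delta\pi(k)$ for every $\pi$. Therefore
\[
\subopt_{r_k}(\pi)\ge\Delta\big(1-\pi(k)-1/4\big).
\]
By \eqref{eq:lr}, $\log\Lambda(r_k)=\Delta Z_k(0)-\Delta^2N_t(k)/2$. For $u\in[0,1]$ and $y\in\RR$ we have $ue^y\ge u(1+y)\ge u-|y|$. With $n_k=\EE_0N_t(k)$, this and \eqref{eq:score} give
\[
\EE_{r_k}[1-\pi_{t+1}(k)]=\EE_0\big[(1-\pi_{t+1}(k))\Lambda(r_k)\big]\ge\EE_0[1-\pi_{t+1}(k)]-\Delta\sqrt{n_k}-\Delta^2n_k/2 .
\]
Since $\sum_kn_k=t$, the average of the right side over $k$ is at least $1-1/K-x-x^2/2$, where $x=\Delta\sqrt{t/K}$. If $t\le K/(64\Delta^2)$, then $x\le1/8$ and
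\[
\frac1K\sum_k\EE_{r_k}\subopt_{r_k}(\pi_{t+1})\ge\Delta\Big(\frac12-\frac18-\frac1{128}-\frac14\Big)\ge\frac\Delta9 .
\]
At least $\min\{T,K/(64\Delta^2)\}$ values of $t\in\{0,\dots,T-1\}$ qualify, and the other rounds contribute nonnegative regret. So the average of $\EE_{r_k}\regret(T)$ over $k$, and hence its maximum, is at least the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\begin{proof}
\textbf{Step 1: square roots.} By \eqref{eq:gap} and $\log u\le u-1$, every policy $\pi$ satisfies
\begin{equation}\label{eq:hell}
\eta\,\subopt_r(\pi)=-2\,\EE_\pi\log\sqrt{\pi_r/\pi}\ge2-2\sum_a\sqrt{\pi(a)\pi_r(a)}=\|\sqrt\pi-\sqrt{\pi_r}\|^2 .
\end{equation}
We have $\partial_a\pi_r(a)=\eta\pi_r(a)(1-\pi_r(a))$. For $r\in[0,\Delta]^K$ we also have $\pi_r(a)\ge1/(eK)$, because $\eta\Delta\le1$. Using $K-1\ge K/2$ and $16e<44$,
\begin{equation}\label{eq:div}
\sum_a\partial_a\sqrt{\pi_r(a)}=\frac\eta2\sum_a\sqrt{\pi_r(a)}\,\big(1-\pi_r(a)\big)\ge\frac{\eta(K-1)}{2\sqrt{eK}}\ge\eta\sqrt{\frac K{44}} .
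\end{equation}

\medskip\noindent\textbf{Step 2: integration by parts.} Draw the entries of $r$ independently from the density $\rho(x)=30x^2(\Delta-x)^2/\Delta^5$ on $[0,\Delta]$. It vanishes at both endpoints, and
\[
\int_0^\Delta\frac{\rho'(x)^2}{\rho(x)}\ud x=\frac{120}{\Delta^5}\int_0^\Delta(\Delta-2x)^2\ud x=\frac{40}{\Delta^2}.
\]
Let $\EE$ denote the expectation over both $r$ and the history. Their joint density with respect to $\mathrm{d}r\otimes\PP_0$ is $p=\Lambda(r)\prod_a\rho(r(a))$. Define two random vectors $D$ and $S$ by
\[
D_a=\sqrt{\pi_{t+1}(a)}-\sqrt{\pi_r(a)},\qquad S_a=\partial_a\log p=Z_a(r)+\frac{\rho'(r(a))}{\rho(r(a))}.
\]
By \eqref{eq:score}, the two terms of $S_a$ are orthogonal, and $\EE\|S\|^2=t+40K/\Delta^2$.

For a fixed history, $\pi_{t+1}$ does not depend on $r$, and $p$ is smooth in $r$ and vanishes on the boundary of the cube. Integrating by parts in $r(a)$,
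\[
\EE[D_aS_a]=\EE_0\int_{[0,\Delta]^K}D_a\,\partial_ap\ud r=-\EE_0\int_{[0,\Delta]^K}(\partial_aD_a)\,p\ud r=\EE\big[\partial_a\sqrt{\pi_r(a)}\big].
\]
Fubini's theorem applies because $D_a$ and $\partial_aD_a$ are bounded and $S_a$ is integrable. Now sum over $a$. By \eqref{eq:div} and the Cauchy--Schwarz inequality, $\eta^2K/44\le\EE\|D\|^2\,\EE\|S\|^2$. With \eqref{eq:hell}, this gives
\[
\EE\,\subopt_r(\pi_{t+1})\ge\frac{\EE\|D\|^2}{\eta}\ge\frac{\eta K}{44\,(t+c)},\qquad c=\frac{40K}{\Delta^2}.
\]
The prior is the same for every $t$, so
\[
\sup_{r\in[0,\Delta]^K}\EE_r\,\regret(T)\ge\frac{\eta K}{44}\sum_{t=0}^{T-1}\frac1{t+c}\ge\frac{\eta K}{44}\log\Big(1+\frac Tc\Big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002a)]{auer2002finite}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

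\bibitem[Auer et~al.(2002b)]{auer2002nonstochastic}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32:48--77, 2002.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{bubeck2012}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5:1--122, 2012.

\bibitem[Efroni et~al.(2020)]{efroni2020}
Y.~Efroni, N.~Merlis and S.~Mannor. Reinforcement learning with trajectory feedback. arXiv:2008.06036, 2020.

\bibitem[Foster and Rakhlin(2023)]{foster2023}
D.~J. Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

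\bibitem[Goldenshluger and Zeevi(2009)]{goldenshluger2009}
A.~Goldenshluger and A.~Zeevi. Woodroofe's one-armed bandit problem revisited. \emph{Annals of Applied Probability}, 19:1603--1633, 2009.

\bibitem[Haarnoja et~al.(2018)]{haarnoja2018}
T.~Haarnoja, A.~Zhou, P.~Abbeel and S.~Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. In \emph{ICML}, 2018.

\bibitem[Hong et~al.(2026)]{hong2026}
H.~Hong, Z.~Wang, Q.~Gu and H.~Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.

\bibitem[Ji et~al.(2026)]{ji2026}
K.~Ji, Q.~Zhao, H.~Zhao, Q.~Di and Q.~Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.

\bibitem[Keskin and Zeevi(2014)]{keskin2014}
N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62:1142--1167, 2014.

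\bibitem[Liu(2026)]{liu2026}
A.~Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.

\bibitem[O'Donoghue(2018)]{odonoghue2018}
B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. arXiv:1807.09647, 2018.

\bibitem[Ouyang et~al.(2022)]{ouyang2022}
L.~Ouyang, J.~Wu, X.~Jiang et~al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

\bibitem[Pedramfar and Ravanbakhsh(2026)]{pedramfar2026}
M.~Pedramfar and S.~Ravanbakhsh. The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.

\bibitem[Tiapkin et~al.(2023)]{tiapkin2023}
D.~Tiapkin, D.~Belomestny, D.~Calandriello et~al. Fast rates for maximum entropy exploration. In \emph{ICML}, 2023.

\bibitem[Van Trees(1968)]{vantrees1968}
H.~L. Van Trees. \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley, 1968.

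\bibitem[Wang and Zhang(2026)]{wang2026}
Z.~Wang and Z.~Zhang. Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199, 2026.

\bibitem[Zhao et~al.(2025)]{zhao2025}
H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In \emph{ICML}, 2025. arXiv:2502.07460.

\end{thebibliography}

\end{document}
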